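\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,float}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\numberwithin{definition}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}{\mathbf}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Stable Phase Retrieval Near the Information Limit Via\\ Concatenated Measurements and Reweighted Wirtinger Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Intensity measurements can determine every signal of length $n$ only if there are about $4n$ of them in the complex case, or $2n$ in the real case. We show that these limits can be approached by a method that is both stable and fast, provided that the measurement vectors may be designed. For every fixed $\epsilon>0$ and large $n$, we give a random design with at most $(4+\epsilon)n$ complex or $(2+\epsilon)n$ real vectors. With high probability, it allows a randomized block reweighted Wirtinger flow (BRWF) to recover every signal at a geometric rate, in nearly linear time. Arbitrary noise is amplified by a factor independent of $n$. For one signal fixed in advance, $(2+\epsilon)n$ complex or $(1+\epsilon)n$ real vectors suffice. None of the four leading constants can be lowered. The vectors are not independent, and the other constants depend on $\epsilon$ and are very large.\\
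$\mathbf{keywords}$:~~Phase retrieval~~Wirtinger flow~~Reweighted~~Information limit~~Concatenation
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
Let $\F$ be $\R$ or $\C$, and let $\beta=1$ or $2$ accordingly. The phase retrieval (PR) problem is to find $\mb x\in\F^n$, up to a global phase, from
\begin{equation}\label{model}
y_i=|\langle\mb a_i,\mb x\rangle|^2+e_i,\qquad i=1,\dots,m,
\end{equation}
where the vectors $\mb a_i\in\F^n$ are known and $e_i\in\R$ is noise.

To determine every real signal without noise, $m\ge2n-1$ is necessary and generically sufficient \cite{BCE}. For complex signals, $4n-O(\log n)$ vectors are necessary \cite{HMW} and $4n-4$ generic vectors suffice \cite{CEHV}. To determine a typical signal, about half as many are needed \cite{BCE}. These are the information limits. We ask whether running time or robustness to noise forces a larger sampling ratio $m/n$.

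\subsection{Prior art}
For independent Gaussian vectors, Wirtinger flow \cite{CLS} recovers a fixed signal when $m\ge Cn\log n$, and its truncated version \cite{CC} when $m\ge Cn$. PhaseLift recovers all signals when $m\ge Cn$, and its error in $\mb x\mb x^*$ is $O(\|\mb e\|_1/m)$ \cite{CL}. In these results $C$ is a sufficiently large constant.

Yuan and Wang \cite{YW} drew attention to the gap between such sampling requirements and the information limits. They proposed the reweighted Wirtinger flow (RWF), which weights each measurement by the inverse of its current absolute residual plus a parameter. Their experiments come close to the limits, as do those for reweighted amplitude flow \cite{WGSC}. Their theorem, however, is local and does not address this range of $m/n$.

Small ratios are known for typical signals. With independent Gaussian vectors, the state evolution of message passing reaches the signal above $m/n\approx1.13$ in the real case and $2.03$ in the complex case \cite{BKMMZ,MLKZ}. Spatially coupled designs can remove such gaps in a Bayesian asymptotic sense \cite{PHV}. Lattice reduction recovers a fixed real signal from $n+1$ measurements, but only with exponentially small noise \cite{AHSS,SZB}.

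For all complex signals, there are explicit designs with $4n-4$ vectors \cite{FMNW} and $6n-3$ vectors \cite{BH} that can be inverted efficiently. They do not come with a stability bound independent of $n$. Such a bound is impossible for $2n+O(1)$ real vectors \cite{BW}, and $2n-1$ real Gaussian vectors amplify noise by $4^{n+o(n)}$ in the worst case \cite{Hag}. Other designs solve local problems and then join the answers, for instance polarization \cite{ABFM}, local correlation measurements \cite{IVW} and sparse graph codes \cite{PYLR}.

To our knowledge, no earlier method recovers all signals in polynomial time, with stability independent of $n$, at ratios approaching the information limit.

\subsection{Algorithm in this paper}
We give such a method, and its running time is nearly linear. The signal is first mapped linearly to a vector a little more than twice as long. This vector is cut into blocks of constant length $k$, and each block is measured a little more than $\beta k$ times. The total is a little more than $2\beta n$.

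Each block thus receives only half of the measurements needed for injectivity. The main observation is that this is still enough to confine the block to a subspace of dimension much smaller than $k$. We find this subspace by solving a sub-PR problem of constant size, and use the projection onto its complement as a matrix weight. The reweighted spectral matrix has only a bounded number of small eigenvalues, whatever the signal is, and the signal lies close to their eigenspace. A search there gives a starting point. Gradient steps with the weights of \cite{YW} then finish the recovery.

Several ingredients are borrowed. The two-level design follows Forney's concatenated codes \cite{For}. Confining all candidates to a small subspace follows linear-algebraic list decoding and subspace designs \cite{GW,GX}. We combine small-ball estimates with nets as in \cite{RV}, and the local analysis follows that of sharp weakly convex functions \cite{DR,DDMP}. Our fast transform is a Euclidean analogue of a construction in \cite{DI}, and it uses the randomized Hadamard embedding of \cite{CN}.

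Section 2 presents the design, the algorithm and the theorems. Section 3 discusses their sharpness, and Section 4 concludes. The proofs are in the Appendix.

Bold letters denote vectors and matrices. The matrix $\mb A$ has rows $\mb a_i^*$, and $|\cdot|$ acts entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Standard complex Gaussians are circular with variance one. The letters $C,c$ denote positive constants independent of $n$, $\mb x$ and $\mb e$. Running time counts real arithmetic operations.

\section{Block Reweighted Wirtinger Flow}
\subsection{Measurement model}
Put $\kappa=2$ for recovery of all signals and $\kappa=1$ for recovery of a fixed signal. Fix a ratio $\delta>\kappa\beta$. Choose integers $\ell\ge1$, $k\ge\ell+3$, $s$ and $r>\ell$ such that
\begin{equation}\label{par}
\ell s>\beta k(\ell+1),\qquad (k-\ell)\delta>\kappa s,\qquad (k-\ell)(r-\ell)\delta>rs .
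\end{equation}
To do so, first take $\ell$ with $\delta>\kappa\beta(1+1/\ell)$. Then put $s=\lfloor\beta k(1+1/\ell)\rfloor+1$ with $k$ large, and finally take $r$ large.

Let $N=\lfloor\delta n/s\rfloor$ and $m=sN\le\delta n$. The outer matrix $\mb G\in\F^{kN\times n}$ has blocks $\mb G_1,\dots,\mb G_N\in\F^{k\times n}$. The inner matrices $\mb C_1,\dots,\mb C_N\in\F^{s\times k}$ are independent of $\mb G$, and all their rows are independent and uniform on the unit sphere. We set
\[
\mb A=\begin{pmatrix}\mb C_1\mb G_1\\ \vdots\\ \mb C_N\mb G_N\end{pmatrix}.
\]
The corresponding blocks of $\mb y$ and $\mb e$ are $\mb y_j,\mb e_j\in\R^s$. We consider two outer matrices.

\medskip\noindent\textbf{Gaussian model.} The entries of $\mb G$ are independent standard Gaussians. Then each $\mb a_i$ is a standard Gaussian vector, and different blocks are independent.

\medskip\noindent\textbf{Fast model.} Let $d$ be the least power of two with $d\ge\max(n,kN)$. Put $L=\lceil C_*\log^3d\rceil$ for a large absolute constant $C_*$, and $M=Ld$. Let $\mb H$ be the $d\times d$ Walsh--Hadamard matrix with entries $\pm1$. Form $\mb S\in\R^{M\times d}$ by stacking $\mb H\,\mathrm{diag}(\mb g_l)$, $1\le l\le L$, with independent standard Gaussian $\mb g_l\in\R^d$. Select each position of an $M\times M$ matrix independently with probability $L^2/M$. Let $\mb W$ have independent standard Gaussian entries in $\F$ at the selected positions, and zeros elsewhere. Then $\mb G$ is the upper left $kN\times n$ submatrix of
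\[
\mb G'=\frac{1}{L\sqrt M}\,\mb S^T\mb W\mb S .
\]

\subsection{Algorithm of BRWF}
The algorithm uses constants $K,B\ge1$ and $\alpha,\sigma,\theta\in(0,1]$, which are supplied by Lemma \ref{cond} below. From them we define
\begin{equation}\label{const}
\begin{gathered}
R=\sqrt{2/\alpha},\qquad \lambda=\frac{\alpha}{2K},\qquad \mu=\frac{\lambda}{4K^4(R+1)^2},\qquad q=\sqrt{1-\mu\lambda/4},\\
\rho_t=\frac{\lambda}{4K^2}\,q^t,\qquad \tau=\frac{\lambda\rho_0\sigma}{20K^2R},\qquad \zeta=\min\Big\{\tau,\frac{\theta}{8sB^2}\Big\}.
\end{gathered}
\end{equation}
Fix a finite $\zeta$-net $\mathcal N$ of the ball of radius $2B^2$ in $\F^k$. Its size does not depend on $n$. Algorithm 1 solves the sub-PR problem of one block on this net and returns the weight of the block.

\begin{algorithm}[H]
\caption{\textbf{Matrix weight of block $j$}}
\begin{algorithmic}[1]
\STATE If $\|\mb y_j\|_1>B^2$ or $\sigma_{\min}(\mb C_j)<1/B$, return $\mb P_j=\mb 0$.
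\STATE Form the list $\mathcal L_j=\{\mb w\in\mathcal N:\ \||\mb C_j\mb w|^2-\mb y_j\|_1\le\theta\}$, and set $E_j=\{\mb 0\}$.
\STATE While some $\mb w\in\mathcal L_j$ is at distance at least $\tau$ from $E_j$, replace $E_j$ by $E_j+\F\mb w$.
\STATE Return the orthogonal projection $\mb P_j$ onto $E_j^\perp$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textbf{Block Reweighted Wirtinger Flow (BRWF)}}
\begin{algorithmic}[1]
\STATE If $\mb y=\mb 0$, return $\mb 0$. Otherwise put $\bar y=\|\mb y\|_1/m$ and replace $\mb y$ by $\mb y/\bar y$.
\STATE Compute the weights $\mb P_j$. They define the operator $\mb Y=\frac1N\sum_{j}\mb G_j^*\mb P_j\mb G_j$.
\STATE Draw a standard Gaussian $\mb\Omega\in\F^{n\times r}$. Let $V$ be the range of $(\mb I-\mb Y/(2K^2))^p\mb\Omega$, where $p=\lceil C\log n\rceil$ with $C$ large.
\STATE Let $\mb z_0$ minimize $\||\mb A\mb z|^2-\mb y\|_1$ over a $(\tau/\sigma)$-net, of constant size, of the ball of radius $R$ in $V$.
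\STATE For $t=0,\dots,T-1$, put $\eta_t=\lambda\rho_t/8$ and
\[
\omega_i^t=\frac1{\big||\mb a_i^*\mb z_t|^2-y_i\big|+\eta_t},\qquad
\mb z_{t+1}=\mb z_t-\frac{\mu\rho_t}{m}\sum_{i=1}^m\omega_i^t\big(|\mb a_i^*\mb z_t|^2-y_i\big)\mb a_i\mb a_i^*\mb z_t .
\]
\STATE Return $\hat{\mb x}_T=\sqrt{\bar y}\,\mb z_T$.
\end{algorithmic}
\end{algorithm}

Step 5 is the RWF iteration of \cite{YW}, with one gradient step for each reweighting. Here the step size and the parameter $\eta_t$ decrease geometrically.

\subsection{Convergence of BRWF}
We measure errors by
\[
\dist(\mb z,\mb x)=\min_{\phi\in\F,\ |\phi|=1}\|\mb z-\phi\mb x\|,\qquad \Delta(\mb z,\mb x)=\|\mb z\mb z^*-\mb x\mb x^*\|_* .
\]
If $\mb x^*\mb z\ge0$, computing the two eigenvalues gives $\Delta=\|\mb z-\mb x\|\,\|\mb z+\mb x\|$. Hence, in general,
\begin{equation}\label{dd}
\|\mb x\|\,\dist(\mb z,\mb x)\le\Delta(\mb z,\mb x)\le(\|\mb x\|+\|\mb z\|)\,\dist(\mb z,\mb x).
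\end{equation}
The analysis uses the norm bound
\begin{equation}\label{norm}
\|\mb G\|\le K\sqrt N,
\end{equation}
which implies $\|\mb A\|\le K\sqrt m$, and the following three conditions.

\begin{definition}[Stability Condition]
The condition holds at $\mb x$ if, for all $\mb z\in\F^n$,
\[
\big\||\mb A\mb z|^2-|\mb A\mb x|^2\big\|_1\ge\alpha m\,\Delta(\mb z,\mb x).
\]
\end{definition}

\begin{definition}[Subspace Condition]
For every set $J$ of at least $(1-\gamma)N$ blocks, all orthogonal projections $\mb P_j$ on $\F^k$ of rank at least $k-\ell$, and every $\mb X\in\F^{n\times r}$ with orthonormal columns,
\[
\sum_{j\in J}\|\mb P_j\mb G_j\mb X\|_F^2\ge r\sigma^2N .
\]
\end{definition}

\begin{definition}[List Condition]
Call $(\mb w_0,\dots,\mb w_\ell)$ separated if each $\mb w_i\in\F^k$ has norm at most $2B^2$ and is at distance at least $\tau$ from the span of its predecessors. Call block $j$ good if $\sigma_{\min}(\mb C_j)\ge1/B$ and no separated tuple satisfies
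\begin{equation}\label{coll}
\big\||\mb C_j\mb w_i|^2-|\mb C_j\mb w_0|^2\big\|_1\le2\theta,\qquad i=1,\dots,\ell .
\end{equation}
The condition holds if all but at most $\gamma N/2$ blocks are good.
\end{definition}

\begin{lemma}\label{cond}
In either model there are constants $K\ge1$, $\alpha,\gamma,\sigma,\theta\in(0,1]$ and $B\ge\sqrt{2s/\gamma}$ such that the following hold for large $n$, with probability at least $1-C/n$: the bound \eqref{norm}, the Subspace Condition, the List Condition with $\tau$ from \eqref{const}, and the Stability Condition. The last holds at all $\mb x$ if $\kappa=2$, and at any one prescribed $\mb x$ if $\kappa=1$.
\end{lemma}

Write $\nu=\|\mb e\|_1/m$ and $\nu_0=\min\{\lambda\rho_0/16,\ \tau^2\theta/(3sB^4)\}$. The next lemma bounds the error of the initialization.

\begin{lemma}\label{init}
Suppose that the conclusions of Lemma \ref{cond} hold, with the Stability Condition at $\mb x$. If $\|\mb y\|_1=m$ and $\nu\le\nu_0$, then $\dist(\mb z_0,\mb x)\le\rho_0$ with probability at least $1-1/n$ over $\mb\Omega$.
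\end{lemma}

\begin{theorem}[All signals]\label{all}
Let $\F=\C$ and $\delta>4$, or $\F=\R$ and $\delta>2$. Draw the $m\le\delta n$ vectors from either model with $\kappa=2$. There are constants $C$ and $q<1$, depending only on $\delta$, $\F$ and the model, such that the following holds for large $n$ with probability at least $1-C/n$.

We have $\|\mb A\|\le C\sqrt m$. For every $\mb x\in\F^n$ and every $\mb e\in\R^m$, with probability at least $1-1/n$ over $\mb\Omega$,
\begin{equation}\label{main}
\|\hat{\mb x}_T\hat{\mb x}_T^*-\mb x\mb x^*\|_*\le C\Big(q^T\|\mb x\|^2+\frac{\|\mb e\|_1}{m}\Big)\qquad\text{for all }T\ge0 .
\end{equation}
BRWF takes $O((T+\log n)\,n\log^9n)$ operations in the fast model, and $O((T+\log n)\,n^2)$ in the Gaussian model.
\end{theorem}

\begin{theorem}[A fixed signal]\label{each}
Let $\F=\C$ and $\delta>2$, or $\F=\R$ and $\delta>1$. Fix $\mb x\in\F^n$, and then draw the vectors from either model with $\kappa=1$. The conclusions of Theorem \ref{all} hold for this $\mb x$ and every $\mb e$, with constants independent of $\mb x$.
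\end{theorem}

In Theorem \ref{all}, both the signal and the noise may be chosen after $\mb A$ is known. The algorithm needs no knowledge of $\|\mb x\|$ or of the noise level.

\section{Sampling complexity and cost}
The ratios are optimal. Below the ratios in Theorem \ref{all}, no system of vectors is injective for large $n$ \cite{BCE,HMW}. Below those in Theorem \ref{each}, $m$ is less than the dimension $\beta n-\beta+1$ of the signals modulo phase. Almost every signal then shares its measurements with a continuum of others.

The noise term is optimal up to a constant. For any matrix with $\|\mb A\|\le K\sqrt m$, the spectral decomposition of $\mb z\mb z^*-\mb x\mb x^*$ gives
\begin{equation}\label{upper}
\big\||\mb A\mb z|^2-|\mb A\mb x|^2\big\|_1\le K^2m\,\Delta(\mb z,\mb x).
\end{equation}
So noise of level $\nu$ can turn the data of $\mb x$ into those of any $\mb z$ with $\Delta(\mb z,\mb x)\le\nu/K^2$. In the fast model, the running time is within logarithmic factors of the time needed to read the data.

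The dependence on $\epsilon=\delta-\kappa\beta$ is poor. Conditions \eqref{par} force $k$ to be at least of order $\epsilon^{-2}$, and the size of $\mathcal N$ is at least exponential in $k$. The results are therefore asymptotic. We make no claim about practical performance and report no numerical tests.

\section{Conclusion}
When the measurement vectors may be designed, the gap in sampling ratio between efficient phase retrieval and the information limit can be made arbitrarily small. This remains true if one asks at the same time for all signals, stability independent of the dimension, and nearly linear time. Our proof uses the linear dependence inside each block, so it does not cover independent Gaussian vectors or coded diffraction patterns. A natural next step is to find inner measurements whose lists can be computed without exhaustive search.

\section{Appendix}
\subsection{Preliminaries}
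Throughout, $n$ is large and constants may depend on $\delta,k,s,\ell,r$. Note that $N/n\to\delta/s$. We use four elementary facts.

\begin{itemize}
\item[(F1)] A subset of a ball of radius $b$ in $\R^D$ contains a $t$-net of itself with at most $(1+2b/t)^D$ points.
\item[(F2)] A standard Gaussian vector in $\F^k$ is within $t$ of a fixed subspace of dimension at most $i<k$ with probability at most $Ct^{\beta(k-i)}$.
\item[(F3)] For $i\le k-2$, the first $i$ coordinates of a uniform unit vector in $\F^k$, in any orthonormal basis, have a bounded density. Indeed, it is proportional to $(1-\|\cdot\|^2)^{\beta(k-i)/2-1}$ on the unit ball.
\item[(F4)] Let $\xi_1,\dots,\xi_N\ge0$ be independent with $\PP(\xi_j\le t)\le Ct^a$ for all $t>0$. Then, for every set $J$ of indices,
\[
\PP\Big(\sum_{j\in J}\xi_j^2\le t^2N\Big)\le C_1^Nt^{a|J|}.
\]
This follows from Markov's inequality, since
\[
\E e^{-\xi_j^2/t^2}=\int_0^\infty2ue^{-u^2}\PP(\xi_j\le tu)\,du\le C't^a.
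\]
\end{itemize}

Only the following property of the outer matrix is needed.

\begin{definition}
The random matrix $\mb G$ is diffuse if there are constants $K,K_1\ge1$ such that \eqref{norm} holds with probability at least $1-C/n$, and
\begin{equation}\label{diff}
\PP\big(\mb G\mb X\in\mathcal B,\ \|\mb G\|\le K\sqrt N\big)\le K_1^N\,\PP(\mb\Gamma\in\mathcal B)
\end{equation}
for every $\mb X\in\F^{n\times r}$ with orthonormal columns and every Borel set $\mathcal B$. Here $\mb\Gamma$ is a standard Gaussian $kN\times r$ matrix.
\end{definition}

Since $r\ge2$, \eqref{diff} also holds for two orthonormal columns. The Gaussian model is diffuse with $K_1=1$, by the usual bound on the norm of a Gaussian matrix. Section \ref{fast} shows that the fast model is diffuse after conditioning on $\mb S$ and the selected positions, outside an event of probability $C/n$.

Sections \ref{sstab}--\ref{slist} prove Lemma \ref{cond} for any diffuse $\mb G$. The constants are chosen in this order: $K$; then $\alpha,\gamma,\sigma$; then $B,\tau$; and finally $\theta$.

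\subsection{Proof of the Stability Condition}\label{sstab}
The matrix $\mb z\mb z^*-\mb x\mb x^*$ has at most one positive and one negative eigenvalue. It therefore equals $\mb u\mb u^*-\mb v\mb v^*$, where $\mb u\perp\mb v$ lie in the span of $\mb x,\mb z$ and $\|\mb u\|^2+\|\mb v\|^2=\Delta(\mb z,\mb x)$. Since $|a^2-b^2|\ge(a-b)^2$ for $a,b\ge0$,
\begin{equation}\label{amp}
\big\||\mb A\mb z|^2-|\mb A\mb x|^2\big\|_1=\big\||\mb A\mb u|^2-|\mb A\mb v|^2\big\|_1\ge\big\||\mb A\mb u|-|\mb A\mb v|\big\|^2 .
\end{equation}
By homogeneity, it is enough to bound the right side from below on the set $\mathcal P$ of orthogonal pairs with $\|\mb u\|^2+\|\mb v\|^2=1$. If $\kappa=1$, we restrict $\mathcal P$ to pairs lying in a two-dimensional subspace that contains $\mb x$.

\medskip\noindent\emph{1) One row.} Let $\mb c$ be uniform on the unit sphere of $\F^k$. Suppose that $\mb w'$ lies in a one-dimensional subspace and that $\mb w$ is at distance $h>0$ from this subspace. We claim that
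\begin{equation}\label{row}
\PP\big(\big||\mb c^*\mb w|-|\mb c^*\mb w'|\big|\le t\big)\le Ct/h .
\end{equation}
In suitable orthonormal coordinates, $|\mb c^*\mb w'|=\|\mb w'\||c_1|$ and $|\mb c^*\mb w|=|bc_1+hc_2|$ for some scalar $b$. For fixed $c_1$, the event confines $c_2$ to an annulus of width at most $2t/h$, or to two intervals of that length if $\F=\R$. A circle meets the unit disc in length at most $2\pi$. So the admissible $c_2$ with $|c_2|\le1$ have measure at most $Ct/h$, and (F3) gives \eqref{row}.

\medskip\noindent\emph{2) One pair.} Fix $(\mb u,\mb v)\in\mathcal P$. By symmetry assume $\|\mb u\|^2\ge1/2$. At the cost of the factor $K_1^N$ in \eqref{diff}, we may replace $\mb G_j\mb u$ and $\mb G_j\mb v$ by $\mb w_j=\|\mb u\|\mb g_j$ and $\mb w_j'=\|\mb v\|\mb g_j'$, where $\mb g_j,\mb g_j'\in\F^k$ are independent standard Gaussians. Put
\[
\xi_j=\big\||\mb C_j\mb w_j|-|\mb C_j\mb w_j'|\big\|,\qquad a=\beta(k-1).
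\]
By (F2), the distance $h_j$ from $\mb w_j$ to $\F\mb g_j'$ satisfies $\PP(h_j\le t)\le Ct^a$. The $s$ rows of $\mb C_j$ are independent, and $s>a$ by \eqref{par}. Splitting $h_j/t$ into dyadic ranges gives
\[
\PP(\xi_j\le t)\le\E\min\{1,(Ct/h_j)^s\}\le C\sum_{i\ge0}2^{-is}(2^it)^a\le C't^a .
\]
By (F4), the probability that \eqref{norm} holds and $\||\mb A\mb u|-|\mb A\mb v|\|\le t\sqrt N$ is at most $C^Nt^{\beta(k-1)N}$.

\medskip\noindent\emph{3) All pairs.} Let $t\le1$. For the distance $\|\mb u-\mb u'\|+\|\mb v-\mb v'\|$, the set $\mathcal P$ contains a net of radius $t/(2K\sqrt s)$ with at most $(C/t)^{\beta(\kappa n+4)}$ points. For $\kappa=2$ this is (F1). For $\kappa=1$, fix a unit vector $\mb x_1$ with $\mb x\in\F\mb x_1$. A pair is then a Lipschitz function of one unit vector $\mb x_2\perp\mb x_1$ and of its four coefficients in the basis $\mb x_1,\mb x_2$. We apply (F1) to these parameters.

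The union bound over the net is at most
\[
C^n\,t^{\beta((k-1)N-\kappa n-4)} .
\]
By the second inequality in \eqref{par}, the exponent is at least $cn$. So the bound is at most $e^{-n}$ for a small constant $t$. Outside this event, \eqref{norm} gives $\|\mb A\|\le K\sqrt{sN}$, and hence $\||\mb A\mb u|-|\mb A\mb v|\|\ge t\sqrt N/2$ on all of $\mathcal P$. By \eqref{amp}, the Stability Condition holds with $\alpha=t^2/(4s)$.\qed

\subsection{Proof of the Subspace Condition}
For $\mb Z\in\F^{k\times r}$, let $\xi(\mb Z)$ be its Frobenius distance to the matrices of rank at most $\ell$. Since $\mb I-\mb P_j$ has rank at most $\ell$, we have $\|\mb P_j\mb G_j\mb X\|_F\ge\xi(\mb G_j\mb X)$. This removes the projections from the problem.

Suppose that $\|\mb Z-\mb Z'\|_F\le t$ and $\mathrm{rank}\,\mb Z'\le\ell$. Among the columns of $\mb Z'$, choose a basis of its range with maximal volume. By Cramer's rule, every other column has coefficients of modulus at most one in this basis. Hence there are $\ell$ columns of $\mb Z$ whose span is within $\sqrt{\ell+1}\,t$ of each other column. If $\mb Z$ is standard Gaussian, we sum over the choices of these columns, condition on them and apply (F2). This gives
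\[
\PP(\xi(\mb Z)\le t)\le Ct^a,\qquad a=\beta(k-\ell)(r-\ell).
\]
By the third inequality in \eqref{par}, we can fix $\gamma\in(0,1)$ such that $a(1-\gamma)N-\beta rn\ge cn$.

Put $\Xi_J(\mb X)=(\sum_{j\in J}\xi(\mb G_j\mb X)^2)^{1/2}$, and let $t\le1$. For fixed $\mb X$ and $J$, \eqref{diff} and (F4) show that \eqref{norm} and $\Xi_J(\mb X)\le t\sqrt N$ hold together with probability at most $C^Nt^{a(1-\gamma)N}$. There are at most $2^N$ sets $J$. The matrices $\mb X$ have a Frobenius $t/(2K)$-net with at most $(C/t)^{\beta rn}$ points. The union bound is therefore at most $C^nt^{cn}\le e^{-n}$ for a small constant $t$.

The function $\Xi_J$ is $\|\mb G\|$-Lipschitz. So, outside this event and under \eqref{norm}, $\Xi_J(\mb X)\ge t\sqrt N/2$ for all $J$ and $\mb X$. Take $\sigma=t/(2\sqrt r)$.\qed

\subsection{Proof of the List Condition}\label{slist}
Since $s>k$, the matrix $\mb C_j$ has rank $k$ almost surely. Fix $B\ge\sqrt{2s/\gamma}$ such that $\PP(\sigma_{\min}(\mb C_j)<1/B)\le\gamma/8$. The constant $\tau$ is now determined by \eqref{const}. In this subsection constants may depend on $B$ and $\tau$, but not on $\theta\le1$.

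The set of separated tuples contains a $\sqrt\theta$-net of itself with at most $C\theta^{-\beta k(\ell+1)/2}$ points. If a separated tuple satisfies \eqref{coll}, then its amplitudes differ by at most $\sqrt{2\theta}$ in each row. So some tuple in the net satisfies
\begin{equation}\label{netrow}
\big||\mb c^*\mb w_i|-|\mb c^*\mb w_0|\big|\le4\sqrt\theta,\qquad i=1,\dots,\ell,
\end{equation}
for every row $\mb c^*$ of $\mb C_j$.

Fix a tuple in the net. Its triangular Gram--Schmidt factor has determinant at least $\tau^{\ell+1}$. By (F3), the vector $(\mb c^*\mb w_0,\dots,\mb c^*\mb w_\ell)$ therefore has density at most $C$. Its entries have modulus at most $2B^2$, so \eqref{netrow} confines it to a set of volume at most $C\theta^{\ell/2}$. The rows are independent. Hence \eqref{coll} holds for some separated tuple with probability at most
\[
C\,\theta^{(\ell s-\beta k(\ell+1))/2}.
\]
By the first inequality in \eqref{par}, this is at most $\gamma/8$ for a small constant $\theta$. Each block then fails to be good with probability at most $\gamma/4$, independently of the others. Hoeffding's inequality gives the List Condition with probability at least $1-e^{-cN}$.\qed

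\subsection{Proof that the fast model is diffuse}\label{fast}
Let $\mb v_1^T,\dots,\mb v_M^T$ be the rows of $\mb S$, and let $\mathcal E$ be the set of selected positions. Note that $\mb S^T\mb S=d\sum_l\mathrm{diag}(\mb g_l)^2$. By Chernoff bounds, with probability at least $1-C/n$,
\begin{equation}\label{Sb}
\|\mb S\|^2\le2M,\qquad\max_i\|\mb v_i\|^2\le2d,
\end{equation}
and each row and column contains at most $2L^2$ positions of $\mathcal E$. With the fast Hadamard transform, a product with $\mb G$ or $\mb G^*$ then takes $O(dL^3)=O(n\log^9n)$ operations.

\medskip\noindent\emph{1) An $\ell_1$ bound.} We show that, with probability at least $1-C/n$,
\begin{equation}\label{l1}
\|\mb S\mb u\|_1\ge M\|\mb u\|/3\qquad\text{for all }\mb u\in\C^d .
\end{equation}
An estimate of this kind is proved in \cite{CN}. We include a short proof.

Put $F(\mb u)=\|\mb S\mb u\|_1/M$, and first let $\mb u\in d^{-1}\mathbb Z^d$ with $\|\mb u\|\le1$. For $0\le j\le\log_2d$, let $I_j$ index its $2^j$ entries of largest modulus, with ties broken by position. Put $I_{-1}=\emptyset$. Let $F_j$ be the conditional expectation of $F(\mb u)$ given the coordinates in $I_j$ of all the $\mb g_l$. Then $F_{-1}=\sqrt{2/\pi}\,\|\mb u\|$ and $F_{\log_2d}=F(\mb u)$.

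Given these coordinates, each entry of $\mb S\mb u$ is a known number plus a centered Gaussian of variance $\|\mb u\|^2-\|\mb u_{I_j}\|^2$. So the random variable $F_j-F_{j-1}$ is determined by $\|\mb u\|^2$ and by the positions and values of the $2^j$ largest entries. There are at most $(d^2+1)(d(2d+1))^{2^j}\le d^{6\cdot2^j}$ possibilities.

The entries of $\mb u$ outside $I_{j-1}$ have square at most $2^{1-j}$. Thus $F_j$ is $(2^{1-j}/L)^{1/2}$-Lipschitz in the newly revealed variables. Gaussian concentration gives
\[
\PP(|F_j-F_{j-1}|>t)\le2\exp(-2^jLt^2/4).
\]
Take $t=1/(8(1+\log_2d))$, and $C_*$ so large that $Lt^2/4\ge8\ln d$. A union bound shows that, with probability at least $1-4/d^2$, every grid point satisfies $F(\mb u)\ge\sqrt{2/\pi}\,\|\mb u\|-1/8$.

Every real unit vector is within $d^{-1/2}$ of a grid point, and $F$ is $\sqrt2$-Lipschitz by \eqref{Sb}. So $F(\mb u)\ge\|\mb u\|/2$ on $\R^d$. Applying this to the larger of the real and imaginary parts proves \eqref{l1}.

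\medskip\noindent\emph{2) Covariance on matrices of low rank.} Define
\[
Q(\mb Z)=\frac1{L^2M}\sum_{(i,j)\in\mathcal E}|\mb v_i^T\mb Z\mb v_j|^2,\qquad\mb Z\in\F^{d\times d}.
\]
We show that, with probability at least $1-C/n$,
\begin{equation}\label{Q}
Q(\mb Z)\ge c\|\mb Z\|_F^2\qquad\text{whenever }\mathrm{rank}\,\mb Z\le r .
\end{equation}
Assume $\|\mb Z\|=1$. Write $\mb Z=\mb U\mb\Sigma\mb V^T$, where $\mb U,\mb V$ have $r$ orthonormal columns and $\mb\Sigma$ is diagonal with largest entry $\Sigma_{11}=1$. Put $\mb p_i=\mb U^T\mb v_i$ and $\mb p_j'=\mb V^T\mb v_j$. By \eqref{Sb}, the averages of $\|\mb p_i\|^2$ and $\|\mb p_j'\|^2$ are at most $2r$. Applying \eqref{l1} twice gives
\[
\frac1{M^2}\sum_{i,j}|\mb p_i^T\mb\Sigma\mb p_j'|\ge\frac1{3M}\sum_j\|\mb Z\mb v_j\|\ge\frac1{3M}\sum_j|(\mb p'_j)_1|\ge\frac19 .
\]
Let $b=36(2r)^{3/2}$. Pairs with $\|\mb p_i\|>b$ or $\|\mb p_j'\|>b$ contribute at most $2(2r)^{3/2}/b=1/18$ to the left side. Hence a fraction at least $1/(36b^2)$ of all pairs have both norms at most $b$ and $|\mb p_i^T\mb\Sigma\mb p_j'|\ge1/36$.

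Partition the ball of radius $b$ in $\F^r$ into a constant number of cells of diameter at most $1/(144b)$. Some pair of cells contains at least $c_0M^2$ of the pairs just found, where $c_0>0$ depends only on $r$. Let $I$ and $J$ be the sets of all indices with $\mb p_i$ in the first cell and $\mb p_j'$ in the second. Then $|I|,|J|\ge c_0M$, and
\[
|\mb v_i^T\mb Z\mb v_j|\ge\frac1{36}-\frac{2b}{144b}=\frac1{72}\qquad\text{on }I\times J .
\]
By a Chernoff bound, with probability at least $1-4^M\exp(-c_0^2L^2M/8)$, every rectangle with both sides at least $c_0M$ contains at least $c_0^2L^2M/2$ positions of $\mathcal E$. On this event $Q(\mb Z)\ge c_0^2/(2\cdot72^2)$ for all such $\mb Z$ at once. Since $\|\mb Z\|_F^2\le r$, this proves \eqref{Q}.

\medskip\noindent\emph{3) The norm.} Condition from now on on $\mb S$ and $\mathcal E$ with the properties above. We use the following consequence of \cite[Theorem 1.2]{BBH}. Let $\mb B$ be a symmetric $D\times D$ matrix with centered jointly Gaussian entries. Put $\sigma_0^2=\|\E\mb B^2\|$, and let $v_0^2$ be the operator norm of the covariance matrix of its entries. Then
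\[
\E\|\mb B\|\le2\sigma_0+C(\sigma_0v_0)^{1/2}(\log D)^{3/4}.
\]
Suppose first that $\F=\R$. By \eqref{Sb} and the bound on the rows and columns of $\mathcal E$,
\[
\E\,\mb G'\mb G'^T=\frac1{L^2M}\sum_{(i,j)\in\mathcal E}\|\mb v_j\|^2\mb v_i\mb v_i^T\preceq8d\,\mb I,
\]
and the same bound holds for $\E\,\mb G'^T\mb G'$. The covariance form of $\mb G'$ is $Q$, and
\[
Q(\mb Z)\le\frac{\|\mb S\mb Z\mb S^T\|_F^2}{L^2M}\le\frac{4d}L\|\mb Z\|_F^2 .
\]
The symmetric dilation of $\mb G'$ thus has $\sigma_0^2\le8d$ and $v_0^2\le8d/L$. Since $L\ge\log^3d$, we obtain $\E\|\mb G'\|\le C\sqrt d$.

The last display also shows that $\|\mb G'\|$ is $2\sqrt{d/L}$-Lipschitz in the entries of $\mb W$. So it exceeds its mean by $\sqrt d$ with probability at most $e^{-L/8}\le1/n$. If $\F=\C$, we treat the real and imaginary parts separately. As $d\le CN$, this proves \eqref{norm}.

\medskip\noindent\emph{4) The density.} Fix $\mb X\in\F^{n\times r}$ with orthonormal columns, and let $\mb U\in\F^{kN\times r}$. Pad both with zero rows. The variance of $\mathrm{tr}(\mb U^*\mb G\mb X)$ is $Q(\overline{\mb U}\mb X^T)$, which is at least $c\|\mb U\|_F^2$ by \eqref{Q}. So $\mb G\mb X$ is a centered Gaussian, circular if $\F=\C$, with covariance at least $c\mb I$. Its density is at most $C^N$.

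Under \eqref{norm} we have $\|\mb G\mb X\|_F^2\le rK^2N$. On this ball the density of $\mb\Gamma$ is at least $c^N$. This proves \eqref{diff} and completes the proof of Lemma \ref{cond}.\qed

\subsection{Proof of Lemma \ref{init}}
The Stability Condition with $\mb z=\mb 0$, the norm bound and $\|\mb y\|_1=m$ give
\begin{equation}\label{size}
\alpha\|\mb x\|^2-\nu\le1\le K^2\|\mb x\|^2+\nu .
\end{equation}
Since $\nu\le\nu_0\le1/2$, we get $1/(2K)\le\|\mb x\|\le R$. By \eqref{dd}, it follows that
\begin{equation}\label{sharp}
\tfrac1m\big\||\mb A\mb z|^2-|\mb A\mb x|^2\big\|_1\ge\lambda\,\dist(\mb z,\mb x)\qquad\text{for all }\mb z .
\end{equation}

\medskip\noindent\emph{1) $\mb Y$ has few small eigenvalues.} At most $sN/B^2\le\gamma N/2$ blocks have $\|\mb y_j\|_1>B^2$. So at least $(1-\gamma)N$ blocks are good and pass the first step of Algorithm 1. Each of them has $\dim E_j\le\ell$, since otherwise the first $\ell+1$ selected vectors would be separated and satisfy \eqref{coll}.

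By the Subspace Condition, the $r$ smallest eigenvalues of $\mb Y$ sum to at least $r\sigma^2$. Hence fewer than $r$ eigenvalues are below $\sigma^2$. All eigenvalues lie in $[0,K^2]$.

\medskip\noindent\emph{2) The quadratic form is small at $\mb x$.} Consider a block that passes the first step, and put $\nu_j=\|\mb e_j\|_1$. Then
\[
\|\mb G_j\mb x\|^2\le B^2\|\mb C_j\mb G_j\mb x\|^2\le B^2(B^2+\nu_j).
\]
If $\nu_j\le\theta/2$, then $\|\mb G_j\mb x\|\le2B^2$, so some $\mb w\in\mathcal N$ is within $\zeta$ of $\mb G_j\mb x$. It satisfies $\||\mb C_j\mb w|^2-\mb y_j\|_1\le4sB^2\zeta+\nu_j\le\theta$. Thus $\mb w\in\mathcal L_j$, and $\|\mb P_j\mb G_j\mb x\|\le\tau+\zeta\le2\tau$.

If $\nu_j>\theta/2$, the last display gives $\|\mb P_j\mb G_j\mb x\|^2\le3B^4\nu_j/\theta$. All other blocks have $\mb P_j=\mb 0$. Since $\sum_j\nu_j=sN\nu$,
\[
\mb x^*\mb Y\mb x\le4\tau^2+3sB^4\nu/\theta\le5\tau^2 .
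\]
Let $\mb x'$ be the projection of $\mb x$ onto the eigenvectors with eigenvalue at most $\sigma^2/2$. Then $\|\mb x-\mb x'\|\le\sqrt{10}\,\tau/\sigma$.

\medskip\noindent\emph{3) The power iteration.} Let the columns of $\mb U$ be orthonormal eigenvectors for the $r$ smallest eigenvalues. Its range contains $\mb x'$. The matrix $\mb U^*\mb\Omega$ is standard Gaussian of size $r\times r$. Each row of its inverse has norm equal to the reciprocal of the distance from one column to the span of the others. So (F2) and Markov's inequality give $\|(\mb U^*\mb\Omega)^{-1}\|\le n^2$ and $\|\mb\Omega\|\le n^2$ with probability at least $1-1/n$.

Put $\mb T=\mb I-\mb Y/(2K^2)$ and $\mb b=(\mb U^*\mb\Omega)^{-1}\mb U^*\mb T^{-p}\mb x'$. Then $\mb T^p\mb\Omega\mb b\in V$, and
\[
\|\mb T^p\mb\Omega\mb b-\mb x'\|=\|\mb T^p(\mb I-\mb U\mb U^*)\mb\Omega\mb b\|\le n^4R\left(\frac{1-\sigma^2/(2K^2)}{1-\sigma^2/(4K^2)}\right)^p .
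\]
For $p=\lceil C\log n\rceil$ with $C$ large, $\mb x$ is therefore within $4\tau/\sigma$ of $V$.

\medskip\noindent\emph{4) The search.} The projection of $\mb x$ onto $V$ has norm at most $R$. So some point $\mb z$ of the net in step 4 has $\|\mb z-\mb x\|\le5\tau/\sigma$, and hence $\Delta(\mb z,\mb x)\le10R\tau/\sigma$. By \eqref{sharp}, the choice of $\mb z_0$ and \eqref{upper},
\[
\lambda\,\dist(\mb z_0,\mb x)\le\tfrac1m\big\||\mb A\mb z|^2-\mb y\big\|_1+\nu\le10K^2R\tau/\sigma+2\nu\le\lambda\rho_0 .
\]
This proves the lemma.\qed

\subsection{Proof of Theorems \ref{all} and \ref{each}}
Work on the event of Lemma \ref{cond}, with the Stability Condition at $\mb x$. If $\mb y=\mb 0$, then $\alpha\|\mb x\|^2\le\nu$ and \eqref{main} holds. Otherwise rescale $\mb x,\mb y,\mb e$ so that $\|\mb y\|_1=m$. It suffices to prove
\begin{equation}\label{goal}
\Delta(\mb z_t,\mb x)\le C(q^t+\nu),
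\end{equation}
because in the original units $\bar y\le K^2\|\mb x\|^2+\nu$.

Write $\varphi_i=|\mb a_i^*\mb z_t|^2-y_i$ and $\psi_i=\omega_i^t\varphi_i$. The weights have the two properties
\[
|\psi_i|\le1,\qquad\psi_i\varphi_i\ge|\varphi_i|-\eta_t .
\]
By the first, the gradient $\mb d_t=\frac1m\sum_i\psi_i\mb a_i\mb a_i^*\mb z_t$ satisfies $\|\mb d_t\|\le K^2\|\mb z_t\|$. Since $\|\mb z_0\|\le R$ and $\sum_t\rho_t<\infty$, we obtain, for any noise,
\begin{equation}\label{bdd}
\|\mb z_t\|\le C,\qquad\|\mb z_{t+1}-\mb z_t\|\le C\rho_t .
\end{equation}
If $\nu>\nu_0$, then \eqref{size} and \eqref{bdd} give $\Delta(\mb z_t,\mb x)\le\|\mb z_t\|^2+\|\mb x\|^2\le C\nu$. So assume $\nu\le\nu_0$. By Lemma \ref{init}, we may also assume $\dist(\mb z_0,\mb x)\le\rho_0$.

We claim that
\begin{equation}\label{step}
\dist(\mb z_t,\mb x)\le\rho_t\ \text{ and }\ \nu\le\lambda\rho_t/16\quad\Longrightarrow\quad\dist(\mb z_{t+1},\mb x)\le\rho_{t+1}.
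\end{equation}
Choose the phase of $\mb x$ so that $\mb h=\mb z_t-\mb x$ has norm $h=\dist(\mb z_t,\mb x)$. Put $\varphi_i^0=|\mb a_i^*\mb z_t|^2-|\mb a_i^*\mb x|^2=\varphi_i+e_i$. Then
\[
2\,\mathrm{Re}(\mb h^*\mb a_i\mb a_i^*\mb z_t)=\varphi_i^0+|\mb a_i^*\mb h|^2,\qquad\psi_i\varphi_i^0\ge|\varphi_i^0|-\eta_t-2|e_i| .
\]
Averaging, and using \eqref{sharp} and $K^2\rho_0=\lambda/4$, we get
\[
2\,\mathrm{Re}(\mb h^*\mb d_t)\ge\lambda h-\eta_t-2\nu-K^2h^2\ge\lambda h-\lambda\rho_t/2 .
\]
Also $\|\mb z_t\|\le R+1$, so $\m[]{}\mu^2\|\mb d_t\|^2\le\mu\lambda/4$. Therefore
\[
\dist^2(\mb z_{t+1},\mb x)\le\|\mb h-\mu\rho_t\mb d_t\|^2\le h^2-\mu\lambda\rho_th+\tfrac34\mu\lambda\rho_t^2 .
\]
The right side is convex in $h\in[0,\rho_t]$. Since $\mu\lambda\le1$, it is at most $(1-\mu\lambda/4)\rho_t^2=\rho_{t+1}^2$ at both endpoints. This proves \eqref{step}.

Let $t_*$ be the first $t$ with $\nu>\lambda\rho_t/16$, and put $t_*=\infty$ if $\nu=0$. By induction, $\dist(\mb z_t,\mb x)\le\rho_t$ for $t\le t_*$. For $t>t_*$, \eqref{bdd} gives
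\[
\dist(\mb z_t,\mb x)\le\rho_{t_*}+C\sum_{i\ge t_*}\rho_i\le C'\nu .
\]
Together with \eqref{dd}, this proves \eqref{goal}.

Finally, Algorithm 1 takes constant time for each block. Steps 3, 4 and 5 of Algorithm 2 use $O(\log n)$, $O(1)$ and $O(T)$ products with $\mb G$ or $\mb G^*$, respectively, and $O(n)$ further operations for each product. This gives the stated running times.\qed
\end{document}
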